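# Sparse Recovery on Euclidean Jordan Algebras under Restricted Isometry Conditions of Several Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of elements of rank at most $s$ in a Euclidean Jordan algebra by nuclear norm minimization. Kong, Sun, Tao and Xiu proved exact recovery when $\delta_{3s}+\sqrt2\,\delta_{4s}<1$. For vectors and matrices, the best possible condition on a single order $k\ge 2s$ is the Cai–Zhang bound $k(1-\delta_k^2)>s$. We show that different orders reinforce one another. For every nonnegative weighted sum of the numbers $1-\delta_k^2$, $k\ge2s$, we give an explicit threshold above which recovery is exact and stable. In every algebra of sufficiently large rank, this threshold is optimal up to a factor $1-1/(64s^2)$, and exactly optimal under an integrality condition. In particular, each of the conditions $\delta_{3s}^2+\delta_{4s}^2<10/7$ and $\sum_{k\ge2s}(1-\delta_k^2)_+\ge 2s$ is sufficient, and neither constant can be improved for general algebras. The results go beyond the single-order bounds already for sparse vectors and symmetric matrices.

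**Keywords:** Euclidean Jordan algebra, nuclear norm minimization, restricted isometry property, null space property, $s$-goodness, exact and stable recovery

## 1 Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$, let $\mathcal A:\mathcal V\to\mathbb R^m$ be linear, and let $b\in\mathbb R^m$. The problem of *sparse recovery on Euclidean Jordan algebra* (SREJA) and its convex relaxation by nuclear norm minimization (NNMEJA) are, respectively,

$$\min\ \operatorname{rank}(x)\ \ \text{s.t.}\ \ \mathcal Ax=b,\qquad\qquad \min\ \|x\|_*\ \ \text{s.t.}\ \ \mathcal Ax=b .$$

Kong, Sun, Tao and Xiu [10] introduced this model in answer to a question of Recht, Fazel and Parrilo [12]. They call $\mathcal A$ *$s$-good* if every $x_0$ of rank at most $s$ is the unique solution of NNMEJA with $b=\mathcal Ax_0$. They characterized this by the null space property (NSP). Their main recovery result [10, Theorems 3.3 and 3.10] says that $\mathcal A$ is $s$-good if its restricted isometry constants satisfy

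$$\delta_{3s}+\sqrt2\,\delta_{4s}<1,\quad\text{in particular if}\quad \delta_{4s}<\sqrt2-1. \tag{1}$$

For vectors and matrices, conditions on one constant are well understood. Cai and Zhang [4] proved that

$$\delta_k<\sqrt{1-s/k},\qquad\text{equivalently}\qquad k(1-\delta_k^2)>s, \tag{2}$$

is sufficient for $k\ge4s/3$. They also showed that it is sharp as $s\to\infty$, which Davies and Gribonval [7] had shown for $k=2s$. Zhang and Li [13] proved the sharp condition $\delta_k<k/(4s-k)$ for $2\le k<4s/3$. R. Y. Zhang [14] recently established the same thresholds for the rank-restricted LASSO.

Conditions that involve two orders, as (1) does, go back to Candès and Tao [6] and to the condition $\delta_{3s}+3\delta_{4s}<2$ of Candès, Romberg and Tao [5]; see also [15]. Both that condition and (1) imply (2) with $k=3s$. This raises the question whether several constants together can guarantee recovery when each of them violates its own sharp bound.

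This paper shows that they can, and finds by how much. We consider orders $2s\le k\le r$. For nonnegative weights $w_k$, not all zero, we prove that $\mathcal A$ is $s$-good if

$$\sum_k w_k(1-\delta_k^2)\;>\;s\,\max_n\frac{\big(\sum_{k\le n}w_k\big)^2}{\sum_{k\le n}k\,w_k}. \tag{3}$$

A single nonzero weight gives (2). Other choices give the following results.

- If $4s\le r$, condition (1) can be replaced by $\delta_{3s}^2+\delta_{4s}^2<10/7$. This allows both $\delta_{3s}^2>2/3$ and $\delta_{4s}^2>3/4$, so that (2) fails at both orders. The constant $10/7$ is optimal for every $s$ and every algebra with $r\ge7s$.
- For $2s\le k\le r$, condition (2) can be replaced by
$$k(1-\delta_k^2)+\tfrac12\sum_{2k<l\le r}(1-\delta_l^2)_+>s .$$
The factor $\frac12$ cannot be increased independently of $r$. The gain is unbounded: we give transformations for which (3) certifies $s$ of order $\log r$, while the single-order conditions certify no $s\ge4$, even after rescaling.
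- For two orders $2s\le k<l\le\min\{2k,r\}$ we obtain an explicit nonlinear condition on $(\delta_k,\delta_l)$. If $r\ge 2l$, it describes the whole region that guarantees recovery, up to an error $1/(8s)$ in the squared constants.

Several ingredients have earlier sources. Working in the spectral frame of the error follows Oymak, Mohan, Fazel and Hassibi [11]. Inequality (7) below is a form of an estimate used by Andersson and Strömberg [1]; see also [9, Section 6.2]. Moving large tail entries into the head is an idea of [4], and null vectors with two levels appear in [4, 7]. Lemma 2.3 uses the progressive filling procedure from max-min fair allocation [3]. What is new is the way these are combined across orders, together with a family of transformations that is extremal at all orders $k\ge 2s$ simultaneously.

The paper is organized as follows. Section 2 collects facts on Euclidean Jordan algebras and on weights. Section 3 proves the recovery conditions and their optimality. Section 4 treats stable recovery, and Section 5 contains some remarks.

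## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We refer to [8] for the following facts. Let $e$ be the identity of $\mathcal V$, and use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, with norm $\|\cdot\|_{\mathcal V}$. Every $x$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$, where $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ and $\{c_i\}$ is a Jordan frame. A Jordan frame is orthonormal and sums to $e$. Any two idempotents have a nonnegative inner product. The operator $\mathbb L(x):y\mapsto x\circ y$ is self-adjoint, and its eigenvalues lie in $\{0,\frac12,1\}$ when $x$ is an idempotent.

The rank of $x$ is the number of its nonzero eigenvalues, and

$$\|x\|_*=\|\lambda(x)\|_1,\qquad \|x\|_{\mathcal V}=\|\lambda(x)\|_2 .$$

We write $x^s$ for the sum of $s$ terms of the spectral decomposition with the largest $|\lambda_i(x)|$. The *restricted isometry constant* $\delta_k=\delta_k(\mathcal A)$ is the least $\delta\ge0$ such that

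$$\big|\,\|\mathcal Ax\|^2-\|x\|_{\mathcal V}^2\,\big|\le\delta\|x\|_{\mathcal V}^2\qquad\text{whenever }\operatorname{rank}(x)\le k .$$

We put $\varepsilon_k:=1-\delta_k^2$, which is nonincreasing in $k$.

We use the Lidskii-type inequality $\|\lambda(x)-\lambda(y)\|_1\le\|x-y\|_*$ for $x,y\in\mathcal V$; see [2, Theorem 3.6.4] and [10, (15)]. It has the following standard consequence.

**Lemma 2.1** *If $\|x-h\|_*\le\|x\|_*$, then $\|h-h^s\|_*\le\|h^s\|_*+2\|x-x^s\|_*$.*

**Proof** Let $J$ index $s$ largest entries of $|\lambda(x)|$. Then

$$\|\lambda(x)\|_1\ge\|\lambda(x)-\lambda(h)\|_1\ge\|\lambda(x)_J\|_1-\|\lambda(h)_J\|_1+\|\lambda(h)_{J^c}\|_1-\|\lambda(x)_{J^c}\|_1 .$$

Hence $\|\lambda(h)_{J^c}\|_1\le\|\lambda(h)_J\|_1+2\|x-x^s\|_*$. Finally, $\|h-h^s\|_*\le\|\lambda(h)_{J^c}\|_1$ and $\|\lambda(h)_J\|_1\le\|h^s\|_*$. $\square$

### 2.2 Weights

From now on, $s\ge1$ and $2s\le r$. A *weight* is a nonzero nonnegative vector $w=(w_k)_{k=2s}^r$. We set $w_k=0$ for $k<2s$, and define

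$$|w|:=\sum_kw_k,\qquad D(w):=\sum_kw_k\varepsilon_k,\qquad \Phi(w):=\max_n\frac{\big(\sum_{k\le n}w_k\big)^2}{\sum_{k\le n}k\,w_k}.$$

The maximum is over those $n$ for which the denominator is positive. Condition (3) reads $D(w)>s\Phi(w)$.

**Lemma 2.2** *If $w$ is supported in an interval $[k_0,2k_0]$, then $\Phi(w)=|w|^2/\sum_kkw_k$.*

**Proof** Let $W=\sum_{k<l}w_k>0$ and $M=\sum_{k<l}kw_k$, where $l\le2k_0$. For $t\ge0$, the derivative of $(W+t)^2/(M+lt)$ has the sign of $2M-lW+lt$. This is nonnegative because $M\ge k_0W$. So the ratio defining $\Phi$ is nondecreasing in $n$. $\square$

The next lemma adapts a weight to a given sequence $(\tau_\ell)$, which will be the tail sums of the absolute eigenvalues of an element.

**Lemma 2.3** *Let $w$ be a weight, let $\tau_s,\dots,\tau_{r-1}>0$, and let $\tau_r=0$. There are a weight $\alpha$ and numbers $\mu_s,\dots,\mu_{r-1}\ge0$ such that, with*

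$$a_\ell:=\sum_{k>\ell}\alpha_k,\qquad \Omega_\ell:=\sum_{k>\ell}(k-\ell)\alpha_k,$$

*the following hold.*

*(i) $\Omega_\ell\le\tau_\ell$ for $s\le\ell\le r$, with equality whenever $\mu_\ell>0$.*

*(ii) $w_k=\alpha_k\sum_{\ell<k}\mu_\ell$ for every $k$.*

*(iii) $\sum_\ell\mu_\ell a_\ell^2\le\Phi(w)\sum_kk\alpha_k$.*

**Proof** We take $\alpha_k=t_kw_k$ and fix the factors $t_k$ in stages, beginning with the largest indices. Put $n_0=r$ and $v_0=0$. At the start of stage $p\ge1$, the factors with $k>n_{p-1}$ are fixed, and the others have the common value $v=v_{p-1}$. Moreover, $\Omega_\ell<\tau_\ell$ for $s\le\ell<n_{p-1}$, and $w_k>0$ for some $k\le n_{p-1}$. All this is true for $p=1$.

Now increase $v$. The numbers $\Omega_\ell$ with $\ell\ge n_{p-1}$ do not change, and $\Omega_s\to\infty$. So there is a first value $v_p>v_{p-1}$ at which $\Omega_\ell=\tau_\ell$ for some $\ell$ with $s\le\ell<n_{p-1}$. Let $n_p$ be the smallest such $\ell$, and fix $t_k=v_p$ for $n_p<k\le n_{p-1}$. If $w_k=0$ for all $k\le n_p$, stop. Otherwise the conditions for stage $p+1$ hold.

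Since the $n_p$ decrease strictly and $n_p\ge s$, the process stops at some stage $q$. Define

$$\mu_{n_p}=\frac1{v_p}-\frac1{v_{p+1}}\quad(1\le p\le q),\qquad\text{where }\frac1{v_{q+1}}:=0,$$

and let all other $\mu_\ell$ be zero. Then (i) holds by construction. For $n_p<k\le n_{p-1}$ we have $\sum_{\ell<k}\mu_\ell=1/v_p=1/t_k$, which gives (ii).

On the support of $w$, the factor $t_k$ is nonincreasing in $k$. Summing over that support, we get

$$\sum_\ell\mu_\ell a_\ell^2=\sum_{j,k}\alpha_j\alpha_k\sum_{\ell<\min\{j,k\}}\mu_\ell=\sum_{j,k}w_jw_k\min\{t_j,t_k\}=\int_0^\infty\Big(\sum_{k:\,t_k>v}w_k\Big)^2dv .$$

Each set $\{k:t_k>v\}$ is an initial segment of the support. So the integrand is at most $\Phi(w)\sum_{k:\,t_k>v}kw_k$, and integration gives (iii). $\square$

## 3 Recovery Conditions

### 3.1 Restricted isometry constants of several orders

We begin with the estimate on which all the sufficient conditions rest.

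**Proposition 3.1** *Let $\mathcal A:\mathcal V\to\mathbb R^m$ be a linear transformation and $w$ a weight. For every nonzero $h\in\mathcal V$,*

$$D(w)\le\Phi(w)\max\left\{s,\ \frac{\|h-h^s\|_*^2}{\|h^s\|_{\mathcal V}^2}\right\}+2\sqrt2\,|w|\,\frac{\|\mathcal Ah\|}{\|h^s\|_{\mathcal V}}. \tag{4}$$

**Proof** Write $h=\sum_{i=1}^rh_if_i$, where $h_1\ge\dots\ge h_r\ge0$ and $f_i=\pm c_i$ for a Jordan frame $\{c_i\}$. Both sides of (4) are continuous in $(h_i)$, so we may assume $h_r>0$. Put

$$H_\ell=\sum_{i\le\ell}h_i^2,\qquad\tau_\ell=\sum_{i>\ell}h_i,\qquad\sigma=\max\Big\{s,\frac{\tau_s^2}{H_s}\Big\},\qquad\nu_0=\frac{\sqrt2\,\|\mathcal Ah\|}{\sqrt{H_s}} .$$

Apply Lemma 2.3 to $w$ and $(\tau_\ell)$, and let $M=\sum_kk\alpha_k$. Fix $\ell$ with $\mu_\ell>0$, so that $\Omega_\ell=\tau_\ell>0$. The first two steps will show that

$$\sum_{k>\ell}\alpha_k\varepsilon_k\le\frac{a_\ell^2}{a_\ell+H_\ell/\tau_\ell}+2a_\ell\nu_0 \tag{5}$$

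and

$$a_\ell+H_\ell/\tau_\ell\ge M/\sigma. \tag{6}$$

*Step 1: proof of (5).* Let

$$u=\sum_{i\le\ell}h_if_i,\qquad g=\|\mathcal Au\|^2/H_\ell,\qquad y_i=\langle\mathcal Au,\mathcal Af_i\rangle\quad(i>\ell).$$

Let $z_{\ell+1}\ge\dots\ge z_r$ be the numbers $|y_i|$ in decreasing order.

For $k>\ell$, choose a set $T\subseteq\{\ell+1,\dots,r\}$ indexing $k-\ell$ largest of the $|y_i|$. Every element of the span of $f_1,\dots,f_\ell$ and $\{f_i\}_{i\in T}$ has rank at most $k$. Hence the compression of the self-adjoint operator $\mathcal A^*\mathcal A-I$ to this span has norm at most $\delta_k$. Apply it to $u$, and use Bessel's inequality for the orthonormal system formed by $u/\sqrt{H_\ell}$ and $\{f_i\}_{i\in T}$. This gives

$$\delta_k^2H_\ell\ge(1-g)^2H_\ell+\sum_{\ell<i\le k}z_i^2. \tag{7}$$

Put $\omega_i=\sum_{k\ge i}\alpha_k$. Multiplying (7) by $\alpha_k/H_\ell$ and summing over $k>\ell$, we obtain

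$$\sum_{k>\ell}\alpha_k\varepsilon_k\le a_\ell(2g-g^2)-\frac1{H_\ell}\sum_{i>\ell}\omega_iz_i^2. \tag{8}$$

If $g\ge2$, then (5) follows at once. So assume $g<2$. Then $|\langle\mathcal Au,\mathcal Ah\rangle|\le\sqrt{2H_\ell}\,\|\mathcal Ah\|\le\nu_0H_\ell$. Moreover,

$$\sum_{i>\ell}h_iy_i=\langle\mathcal Au,\mathcal Ah\rangle-gH_\ell .$$

With $\tilde g=(g-\nu_0)_+$, the rearrangement inequality therefore yields $\tilde gH_\ell\le\sum_{i>\ell}h_iz_i$.

By Lemma 2.3(i), for $\ell<n\le r$,

$$\sum_{\ell<i\le n}h_i=\tau_\ell-\tau_n\le\Omega_\ell-\Omega_n=\sum_{\ell<i\le n}\omega_i ,$$

and $\sum_{i>\ell}\omega_i=\tau_\ell$. The $z_i$ are nonnegative and nonincreasing, so summation by parts and the Cauchy–Schwarz inequality give

$$\tilde gH_\ell\le\sum_{i>\ell}\omega_iz_i\le\Big(\tau_\ell\sum_{i>\ell}\omega_iz_i^2\Big)^{1/2}.$$

Also $2g-g^2\le2\tilde g-\tilde g^2+2\nu_0$, because $0\le\tilde g\le g\le\tilde g+\nu_0$. Thus the right side of (8) is at most

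$$2a_\ell\tilde g-(a_\ell+H_\ell/\tau_\ell)\,\tilde g^2+2a_\ell\nu_0 .$$

Maximizing over $\tilde g$ proves (5).

*Step 2: proof of (6).* We have $H_\ell\ge H_s\ge\tau_s^2/\sigma\ge\Omega_s^2/\sigma$ and $\tau_\ell=\Omega_\ell$. Therefore

$$\sigma H_\ell/\tau_\ell\ge\Omega_s^2/\Omega_\ell\ge\Omega_s+(\Omega_s-\Omega_\ell).$$

Since $\alpha$ is supported on orders $k\ge2s$,

$$\Omega_s-\Omega_\ell=\sum_k(\min\{k,\ell\}-s)\alpha_k\ge\sum_{k\le\ell}(k-s)\alpha_k\ge s(a_s-a_\ell).$$

Using $\sigma\ge s$, we conclude that

$$\sigma(a_\ell+H_\ell/\tau_\ell)\ge sa_\ell+\Omega_s+s(a_s-a_\ell)=\Omega_s+sa_s=M .$$

*Step 3: summation.* By Lemma 2.3(ii), $D(w)=\sum_\ell\mu_\ell\sum_{k>\ell}\alpha_k\varepsilon_k$ and $|w|=\sum_\ell\mu_\ell a_\ell$. Now (5), (6) and Lemma 2.3(iii) give

$$D(w)\le\frac\sigma M\sum_\ell\mu_\ell a_\ell^2+2\nu_0|w|\le\sigma\Phi(w)+2\nu_0|w| ,$$

which is (4). $\square$

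We can now prove the main result.

**Theorem 3.2** *Let $\mathcal A:\mathcal V\to\mathbb R^m$ be a linear transformation and $2s\le r$. Suppose that $D(w)>s\Phi(w)$ for some weight $w=(w_k)_{k=2s}^r$. Then $\mathcal A$ satisfies the NSP in the form*

$$\|h^s\|_*\le\sqrt{\frac{s\Phi(w)}{D(w)}}\;\|h-h^s\|_*\qquad\text{whenever }\mathcal Ah=0, \tag{9}$$

*and $\mathcal A$ is $s$-good. Every $x_0$ of rank at most $s$ is the unique solution of both SREJA and NNMEJA with $b=\mathcal Ax_0$.*

**Proof** Let $h\ne0$ and $\mathcal Ah=0$. Since $D(w)>s\Phi(w)$, inequality (4) forces $\|h-h^s\|_*^2\ge\|h^s\|_{\mathcal V}^2D(w)/\Phi(w)$. Together with $\|h^s\|_*\le\sqrt s\,\|h^s\|_{\mathcal V}$, this proves (9).

Let $x$ solve NNMEJA, and put $h=x_0-x$. Lemma 2.1 gives $\|h-h^s\|_*\le\|h^s\|_*$. The factor in (9) is less than one, so $h=0$. Thus $\mathcal A$ is $s$-good.

A solution of SREJA has rank at most $s$. It is therefore also the unique solution of the same NNMEJA problem, and so equals $x_0$. $\square$

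**Corollary 3.3** *Each of the following conditions implies the hypothesis of Theorem 3.2.*

*(a) $\sum_kw_k\delta_k^2<1-s/\bar k$, where $w$ is a weight supported in some interval $[k_0,2k_0]$, $|w|=1$, and $\bar k=\sum_kkw_k$.*

*(b) $4s\le r$ and $\delta_{3s}^2+\delta_{4s}^2<10/7$.*

*(c) $k(1-\delta_k^2)+\frac12\sum_{2k<l\le r}(1-\delta_l^2)_+>s$ for some $k$ with $2s\le k\le r$.*

*(d) $\sum_{k=2s}^r(1-\delta_k^2)_+\ge2s$.*

**Proof** Part (a) follows from Lemma 2.2. Part (b) is the case $w_{3s}=w_{4s}=\frac12$, where $\bar k=7s/2$.

For (c), take $w_k=k$, take $w_l=\frac12$ for those $l>2k$ with $\varepsilon_l>0$, and let the other entries vanish. These indices $l$ form an interval, possibly empty, starting at $2k+1$. The ratio defining $\Phi$ equals $1$ at $n=k$. For $n$ in that interval it equals

$$\frac{(n/2)^2}{(n^2+n-2k)/4}<1 .$$

Hence $\Phi(w)=1$, and $D(w)$ is the left side of (c).

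For (d), take $w_k=1$ for those $k\ge2s$ with $\varepsilon_k>0$, and $w_k=0$ otherwise. The ratios are $2(n-2s+1)/(n+2s)<2$, so $s\Phi(w)<2s\le D(w)$. $\square$

Condition (1) implies $\delta_{3s}^2+\delta_{4s}^2<1$, so (b) improves it. The next example shows that the gain over the sharp single-order conditions is not bounded by any constant factor in $s$.

**Example 3.4** Let $\mathcal V=\mathbb R^r$, let $h_i=(i(i+1))^{-1/2}$, and let $\mathcal A$ be the orthogonal projection onto $h^\perp$. On $k$-sparse unit vectors with $k\ge2$, the maximum of $\|\mathcal Ax\|^2$ is $1$, and the minimum is

$$\rho_k=\frac{\sum_{i>k}h_i^2}{\sum_ih_i^2}=\frac{r-k}{r(k+1)}<\frac1{k+1}.$$

Thus $\varepsilon_k=2\rho_k-\rho_k^2\ge\rho_k$, and

$$\sum_{k=2s}^r\varepsilon_k\ge\log\frac{r+2}{2s+1}-1 .$$

Corollary 3.3(d) therefore certifies $s$-goodness for $s$ up to $(\frac12-o(1))\log r$.

On the other hand, for $k\ge2$ every scalar multiple of $\mathcal A$ has

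$$\delta_k\ge\frac{1-\rho_k}{1+\rho_k}>\frac k{k+2}.$$

So $\delta_k>\frac12$ and $k(1-\delta_k^2)<4$. For $s\ge4$, neither (2) nor the condition of [13] holds at any order $k\ge2$.

### 3.2 Optimality

The following transformations exist on every Euclidean Jordan algebra. Their squared restricted isometry constants are affine in $k$ for $2s\le k\le N$.

**Proposition 3.5** *For every integer $N$ with $2s\le N\le r$, there is a linear transformation $\mathcal A_N$ on $\mathcal V$ that is not $s$-good and satisfies*

$$\delta_k(\mathcal A_N)^2=1-\frac{4s(N-k)_+}{N^2}\qquad(2s\le k\le r). \tag{10}$$

**Proof** Fix a Jordan frame $\{c_i\}$, and put

$$p=\sum_{i\le s}c_i,\qquad q=\sum_{s<i\le N}c_i,\qquad\beta=\frac2N,\qquad\kappa=1-\frac{2s}N .$$

Define a self-adjoint operator $G$ by

$$Gx=x+\kappa\,(e-2p)\circ x-\beta\big(\langle q,x\rangle p+\langle p,x\rangle q\big).$$

Then $Gp=\beta s(p-q)$ and $Gq=\beta(N-s)(q-p)$. So the plane spanned by $p$ and $q$ is invariant, and $G$ has eigenvalues $0$ and $2$ on it. On its orthogonal complement, $G$ agrees with $I+\kappa\,\mathbb L(e-2p)$, whose spectrum lies in $[1-\kappa,1+\kappa]$. Hence $0\preceq G\preceq2I$, and we can choose $\mathcal A_N$ with $\mathcal A_N^*\mathcal A_N=G$.

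The element $(N-s)p+sq$ lies in the null space of $\mathcal A_N$. Thus the rank-$s$ element $(N-s)p$ and the element $-sq$ have the same measurements. They also have the same nuclear norm, so $\mathcal A_N$ is not $s$-good. This null element has rank $N$, and $0\preceq G\preceq2I$, so $\delta_k=1$ for $k\ge N$.

Now let $2s\le k\le N$, and let $x=\sum_{i=1}^k\xi_id_i$, where $d_1,\dots,d_k$ belong to an arbitrary Jordan frame. Put

$$\pi_i=\langle d_i,p\rangle,\qquad\theta=\sum_{i=1}^k\pi_i,\qquad X^2=\sum_i\xi_i^2\pi_i,\qquad Y^2=\sum_i\xi_i^2(1-\pi_i),$$

with $X,Y\ge0$. Since $p$, $q$ and $e-p-q$ are idempotents, we have $0\le\pi_i\le1$, $0\le\langle d_i,q\rangle\le1-\pi_i$ and $\theta\le s$. By associativity of the inner product and the Cauchy–Schwarz inequality,

$$\langle x,(e-2p)\circ x\rangle=Y^2-X^2,\qquad|\langle x,p\rangle|\le\sqrt\theta\,X,\qquad|\langle x,q\rangle|\le\sqrt{k-\theta}\,Y .$$

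Also $\theta(k-\theta)\le s(k-s)$, because $\theta\le s\le k/2$. Therefore

$$\begin{aligned}|\langle x,(G-I)x\rangle|&\le\kappa|Y^2-X^2|+\beta\sqrt{s(k-s)}\;2XY\\&\le\sqrt{\kappa^2+\beta^2s(k-s)}\;(X^2+Y^2).\end{aligned}$$

Here $X^2+Y^2=\|x\|_{\mathcal V}^2$ and $\kappa^2+\beta^2s(k-s)=1-4s(N-k)/N^2$.

The bound is attained on the plane spanned by $p$ and $c_{s+1}+\dots+c_k$. Indeed, after normalizing these two elements, the form $G-I$ has diagonal entries $-\kappa,\kappa$ and off-diagonal entry $-\beta\sqrt{s(k-s)}$ there. $\square$

**Theorem 3.6** *Let $w$ be a weight. Let $n$ attain the maximum defining $\Phi(w)$, and put $\bar k=\sum_{k\le n}kw_k/\sum_{k\le n}w_k$. If $r\ge2\bar k$, there is a linear transformation on $\mathcal V$ that is not $s$-good and satisfies*

$$D(w)\ge\Big(1-\frac1{64s^2}\Big)s\Phi(w).$$

*If in addition $2\bar k$ is an integer, it can be chosen with $D(w)=s\Phi(w)$.*

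**Proof** Let $N$ be an integer nearest to $2\bar k$. Then $4s\le N\le r$. By (10), the transformation $\mathcal A_N$ has

$$D(w)\ge\frac{4s(N-\bar k)}{N^2}\sum_{k\le n}w_k=s\Phi(w)\Big(1-\big(1-2\bar k/N\big)^2\Big).$$

The first claim follows from $|1-2\bar k/N|\le1/(2N)\le1/(8s)$. If $N=2\bar k$, then $D(w)\ge s\Phi(w)$, and Theorem 3.2 gives the reverse inequality. $\square$

The same family shows that the constants in Corollary 3.3(b)–(d) are optimal.

- If $r\ge7s$, then $\mathcal A_{7s}$ has $\delta_{3s}^2+\delta_{4s}^2=\frac{33}{49}+\frac{37}{49}=\frac{10}7$.
- If $r\ge2k$, then $\mathcal A_{2k}$ gives equality in (c).
- For fixed $s$ and $j\ge2s$, (10) gives $\varepsilon_j\to0$ and $\sum_{l\ge j}\varepsilon_l\to2s$ as $N\to\infty$. So neither the factor $\frac12$ in (c) nor the bound $2s$ in (d) can be improved independently of $r$.

### 3.3 Orders within a factor of two

When the orders differ by a factor of at most two, the profiles (10) account for every failure of $s$-goodness, apart from the integrality of $N$.

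**Theorem 3.7** *Let $2s\le k<l\le\min\{2k,r\}$. If $\mathcal A$ is not $s$-good, there is a real number $N\in[2k,2l]$ such that*

$$\delta_j^2\ge1-\frac{4s(N-j)}{N^2}\qquad\text{for all }k\le j\le l. \tag{11}$$

*For each integer $N\in[2k,2l]$ with $N\le r$, the transformation $\mathcal A_N$ gives equality for all these $j$.*

**Proof** For probability vectors $w$ on $\{k,\dots,l\}$ and $g\in[s/l,s/k]$, put

$$\psi(w,g)=\sum_jw_j\big(2g-g^2j/s-\varepsilon_j\big).$$

This function is linear in $w$ and concave in $g$. Its maximum over $g$ is $s/\sum_jjw_j-D(w)$, which is nonnegative by Corollary 3.3(a). By the minimax theorem, there is one $g$ with $\psi(w,g)\ge0$ for all $w$. This is (11) with $N=2s/g$. The last assertion follows from (10), since $N\ge2k\ge l$. $\square$

**Corollary 3.8** *Let $2s\le k<l\le\min\{2k,r\}$, and put $\Delta_j=1-\frac js(1-\delta_j^2)$. Then $\mathcal A$ is $s$-good if*

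$$\min\{\Delta_k,\Delta_l\}<0\qquad\text{or}\qquad l\sqrt{\Delta_k}+k\sqrt{\Delta_l}<l-k. \tag{12}$$

*Conversely, suppose that $r\ge2l$ and that (12) fails for two numbers $d_k,d_l\ge0$ in place of $\delta_k,\delta_l$. Then some transformation on $\mathcal V$ that is not $s$-good has $\delta_j^2\le d_j^2+1/(8s)$ for $j=k,l$.*

**Proof** With $g=2s/N$, the inequality in (11) is equivalent to $(jg/s-1)^2\le\Delta_j$. It says that $\Delta_j\ge0$ and that $g$ lies within distance $(s/j)\sqrt{\Delta_j}$ of $s/j$. The two intervals for $j=k,l$ exist and meet exactly when (12) fails. By Theorem 3.7, this proves the first claim.

If the two intervals meet, they have a common point between their centres. So, for the converse, there is a real $N\in[2k,2l]$ with $d_j^2\ge1-4s(N-j)/N^2$ for $j=k,l$. On $[2k,2l]$, the derivative of the right side with respect to $N$ has absolute value

$$4s\,|2j-N|/N^3\le4s/N^2\le1/(4s).$$

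Round $N$ to a nearest integer and apply Proposition 3.5. $\square$

The first alternative in (12) is condition (2). For the orders in (1), the additional region is

$$4\sqrt{3\delta_{3s}^2-2}+3\sqrt{4\delta_{4s}^2-3}<1 .$$

The restriction $l\le2k$ cannot be dropped. If $2k<l\le r$, then $\mathcal A_{2k}$ has $\Delta_k=0$ and $\Delta_l=1$, so it satisfies (12) without being $s$-good.

## 4 Exact and Stable Recovery

Proposition 3.1 also covers noisy measurements and elements that are only approximately of low rank. The passage from the robust null space inequality (13) to the error bound is standard; compare [9, Section 4.3].

**Theorem 4.1** *Let $w$ be a weight with $D(w)>s\Phi(w)$. Choose $\gamma\in(0,1)$ with $\gamma^2>s\Phi(w)/D(w)$, and put*

$$C=\frac{2\sqrt2\,|w|}{D(w)-s\Phi(w)/\gamma^2}.$$

*Let $x\in\mathcal V$ satisfy $\|\mathcal Ax-b\|\le\eta$, and let $\hat x$ minimize $\|z\|_*$ subject to $\|\mathcal Az-b\|\le\eta$. Then*

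$$\|x-\hat x\|_{\mathcal V}\le\frac{1+3\gamma}{\sqrt2\,(1-\gamma)}\cdot\frac{\|x-x^s\|_*}{\sqrt s}+\frac{2\sqrt2\,C}{1-\gamma}\,\eta .$$

**Proof** Every $h\in\mathcal V$ satisfies

$$\|h^s\|_{\mathcal V}\le\frac\gamma{\sqrt s}\|h-h^s\|_*+C\|\mathcal Ah\|. \tag{13}$$

Indeed, if $\|h^s\|_{\mathcal V}$ exceeds the first term on the right, then the maximum in (4) is at most $s/\gamma^2$, and (4) gives $\|h^s\|_{\mathcal V}\le C\|\mathcal Ah\|$.

Take $h=x-\hat x$, and put $B=\|h^s\|_{\mathcal V}$ and $E=\|x-x^s\|_*/\sqrt s$. Then $\|\mathcal Ah\|\le2\eta$, and Lemma 2.1 gives $\|h-h^s\|_*\le\sqrt s\,(B+2E)$. By (13),

$$B\le\frac{2\gamma E+2C\eta}{1-\gamma}.$$

Every eigenvalue of $h-h^s$ has absolute value at most $B/\sqrt s$. Hence

$$\|h\|_{\mathcal V}^2\le B^2+B(B+2E)\le\big(\sqrt2\,B+E/\sqrt2\big)^2 .$$

Inserting the bound for $B$ completes the proof. $\square$

Under Corollary 3.3(b), for instance, we may take $|w|=2$, $s\Phi(w)=4/7$ and $D(w)=2-\delta_{3s}^2-\delta_{4s}^2$. The constants can then be chosen to depend only on $\delta_{3s}^2+\delta_{4s}^2$, and not on $s$ or on the algebra.

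## 5 Concluding remarks

We have shown that restricted isometry constants of different orders can together guarantee exact and stable recovery on a Euclidean Jordan algebra, even when every one of them violates its sharp single-order bound. In algebras of sufficiently large rank, the threshold $s\Phi(w)$ is optimal for every weight, up to the rounding of $2\bar k$.

Two questions remain open here. First, we treat only orders $k\ge2s$; this is used in Step 2 of Proposition 3.1 and in Proposition 3.5. Second, for orders spread over more than a factor of two, we prove optimality only among conditions linear in the $\delta_k^2$. Nonlinear conditions may give more in that range.
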